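# Parametric LTL Meets Negative Costs: The Upward Fragment with One Cost Function Is No Harder than LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric LTL with costs (cPLTL) limits the scope of temporal operators by the cost accumulated along a path. Zimmermann proved that deciding whether a specification is met for some bounds is PSPACE-complete for transition systems and 2EXPTIME-complete for games, provided all costs are non-negative. Under this assumption both problems reduce to the upward fragment, whose operators become easier to satisfy as the bounds grow.

We remove the assumption for this fragment. With one cost function taking arbitrary integer values, encoded in binary, model checking remains PSPACE-complete and solving games remains 2EXPTIME-complete, although winning strategies may now need infinite memory. Neither restriction can simply be dropped: model checking becomes undecidable if a cost-bounded release operator is added, and also if there are fourteen integer cost functions.

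## 1 Introduction

Parameterized temporal logics express that something happens within a bound, without naming the bound. In the Parametric LTL of Alur et al. [1], the formula $\mathbf G(q\to\mathbf F_{\le x}p)$ asks for a response to every request within $x$ steps, and one wants to know whether some value of $x$ works. Alur et al. showed that model checking is PSPACE-complete, as for LTL. Kupferman et al. [9] introduced the alternating-color technique, which reduces such questions to LTL, and used it to solve realizability for the fragment PROMPT-LTL. The technique was later applied to games on graphs [16] and to a logic with regular guards [8].

Zimmermann [17] replaced time by cost. In his logic cPLTL, edges carry natural numbers and the parameters bound their sum. His main theorems state that model checking is PSPACE-complete and that solving games is 2EXPTIME-complete, and he suggests studying other weight domains. The integers are an obvious candidate, since batteries are recharged, buffers are drained and debts are repaid.

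Negative costs are understood for several particular conditions. Chatterjee and Doyen [5] solved energy parity games, and Bohy et al. [3] treated conjunctions of an LTL formula with energy conditions. In both works the quantitative requirement stands beside the temporal one and cannot be nested inside it. Schewe et al. [12] extended parity games with costs to integer weights. They bound the amplitude of the accumulated weight between request and response, a two-sided measure that differs from the sum studied here. In these settings the protagonist wins with finite memory whenever she wins. General temporal logics with assertions about accumulated weights were studied by Boker et al. [4] and Baier et al. [2], and their model checking problems are undecidable without further restrictions. To our knowledge, even decidability was not known for cPLTL with negative costs.

**Our contribution:** We keep the semantics of cPLTL and allow integer costs. We consider *upward* formulas, which nest the LTL operators and the parameterized operators $\mathbf U_{\le x}$ and $\mathbf R_{>x}$ freely. These include $\mathbf F_{\le x}$ and $\mathbf G_{>x}$. For non-negative costs, the decision problems for all of cPLTL reduce to this fragment, so our first two theorems contain Theorems 1 and 2 of [17].

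First, we replace the alternating-color technique. It assumes that a bound, once exceeded, stays exceeded, which is false for negative costs. Our replacement uses two marks, one announcing a rise of the accumulated cost and one announcing a fall.

Second, we show that model checking upward formulas over one integer cost function is PSPACE-complete (Theorem 1).

Third, we show that solving games with upward winning conditions over one integer cost function is 2EXPTIME-complete (Theorem 2). The earlier proofs derive bounds from finite-state winning strategies, and these need not exist here. We give one mark to each player and prove that the resulting abstract game has finite certificates for both. For model checking and for games, the sufficient parameter values obey bounds of the same form as in [17].

Fourth, we show two limits. Model checking is undecidable if $\mathbf R_{\le y}$ is allowed together with $\mathbf F_{\le x}$ (Theorem 3). It is also undecidable for a fixed upward formula over fourteen integer cost functions (Theorem 4).

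## 2 Parametric LTL with Integer Costs

Fix a set $P$ of propositions and a set $\mathcal V$ of variables. Formulas are built by the grammar
$$\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\varphi\,\mathbf U_{\sim z}\,\varphi\mid\varphi\,\mathbf R_{\sim z}\,\varphi,$$
with $p\in P$, $z\in\mathcal V$ and ${\sim}\in\{\le,>\}$. The size $|\varphi|$ is the number of distinct subformulas. Besides the usual abbreviations, we write $\mathbf F_{\sim z}\psi$ for $\mathtt{tt}\,\mathbf U_{\sim z}\psi$ and $\mathbf G_{\sim z}\psi$ for $\mathtt{ff}\,\mathbf R_{\sim z}\psi$. In [17] only $\mathbf F_{\le z}$ and $\mathbf G_{\le z}$ are primitive. The derivation of the other operators there uses non-negativity, so we put them in the grammar.

A *cost-trace* is a sequence $w=w_0c_0w_1c_1\cdots$ with $w_n\subseteq P$ and $c_n\in\mathbb Z$. The *level* of position $n$ is $L_n=c_0+\dots+c_{n-1}$. The infix from $n$ to $m\ge n$ has cost $L_m-L_n$. A *valuation* is a map $\alpha\colon\mathcal V\to\mathbb N$. The LTL operators have their usual meaning, and

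- $(w,n,\alpha)\models\varphi\,\mathbf U_{\sim z}\psi$ if there is an $m\ge n$ with $L_m-L_n\sim\alpha(z)$ such that $\psi$ holds at $m$ and $\varphi$ holds throughout $[n,m)$;
- $(w,n,\alpha)\models\varphi\,\mathbf R_{\sim z}\psi$ if for every $m\ge n$ with $L_m-L_n\sim\alpha(z)$, either $\psi$ holds at $m$ or $\varphi$ holds somewhere in $[n,m)$.

We omit the position if it is $0$. The two operators are dual, so negations can be pushed to the propositions.

**Definition 1.** The operators $\mathbf U_{\le z}$ and $\mathbf R_{>z}$ are *upward*, and $\mathbf R_{\le z}$ and $\mathbf U_{>z}$ are *downward*. A formula is *upward* if it has no downward operator. It is *well-formed* if no variable occurs on operators of both kinds.

Increasing a valuation preserves the satisfaction of an upward formula. When asking for some valuation, we may therefore give all variables the same value $k$, and we write $(w,k)\models\varphi$.

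The setting of [17] is a special case. There, formulas are well-formed, costs are non-negative, and a proposition $\kappa$ holds exactly after the steps of positive cost. When asking for some valuation, one may set the variable of every $\mathbf G_{\le y}$ to zero. Then $\mathbf G_{\le y}\psi$ is equivalent to $\psi\wedge\mathbf X(\kappa\,\mathbf R\,(\kappa\vee\psi))$, and this substitution yields an upward formula of linear size.

**Example 1.**

1. The formula $\mathbf G(q\to\mathbf F_{\le x}p)$ asks that every request has a response of net cost at most $x$. The cost may be arbitrarily high in between, and the response need not be the first one.
2. The formula $\mathbf G(q\to(\mathbf Fp\wedge p\,\mathbf R_{>x}\mathtt{ff}))$ asks that the cost accumulated since a request stays at most $x$ until the first response.
3. For an LTL formula $\psi$, the formula $\psi\wedge\mathbf G_{>x}\mathtt{ff}$ combines $\psi$ with an energy condition with unknown initial credit $x$. This covers energy parity conditions [5] and the one-dimensional energy specifications of [3].

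We use the following conventions for weighted graphs. The number $W\ge1$ always bounds the absolute values of the edge costs. A *closed walk* is a path with at least one edge that ends where it starts, and it may repeat vertices. Every closed walk decomposes into simple cycles. Every finite path decomposes into simple cycles and a simple path.

## 3 The Two-Mark Technique

Let $u$ (up) and $d$ (down) be fresh propositions, called *marks*. A *marking* of a cost-trace $w$ is obtained by adding marks to some positions. A position may carry both. The infix from $n$ to $m$ is *$u$-free* if no position in $[n,m)$ carries $u$, and *$d$-free* is defined likewise.

For $n\le m$, we call $m$ *far* from $n$ if there are positions $n\le i<j<m$ such that $i$ and $j$ carry $u$ and no position in $[i,m)$ carries $d$. Otherwise $m$ is *near* $n$. The mark $u$ plays the role of a color change in [9], and $d$ cancels all earlier occurrences of $u$. By considering the last $d$ in $[n,m)$, one sees that $m$ is near $n$ if and only if the following holds:

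$(*)$ There is a $t\in[n,m]$ such that $t=n$ or $t-1$ carries $d$, and at most one position in $[t,m)$ carries $u$.

Both relations can be used inside LTL. For LTL formulas $a$ and $b$, put $a'=a\wedge\neg d$, $a''=a\wedge\neg u$ and $\vartheta=a''\,\mathbf U\,(b\vee(a\wedge\mathbf X(a''\,\mathbf U\,b)))$. Define
$$\begin{aligned}
a\,\mathbf U^{\rm near}\,b&=\vartheta\vee a\,\mathbf U\,(a\wedge d\wedge\mathbf X\vartheta),\\
a\,\mathbf U^{\rm far}\,b&=a\,\mathbf U\,\bigl(u\wedge a'\wedge\mathbf X\bigl(a'\,\mathbf U\,(u\wedge a'\wedge\mathbf X(a'\,\mathbf U\,b))\bigr)\bigr).
\end{aligned}$$
The formula $\vartheta$ says that $a\,\mathbf U\,b$ has a witness that is reached after at most one $u$. By $(*)$, the formula $a\,\mathbf U^{\rm near}\,b$ holds at $n$ exactly if $a\,\mathbf U\,b$ has a witness near $n$. Likewise, $a\,\mathbf U^{\rm far}\,b$ holds at $n$ exactly if $a\,\mathbf U\,b$ has a witness far from $n$.

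For an upward formula $\varphi$, define the LTL formula $\mathrm{rel}(\varphi)$ by
$$\begin{aligned}
\mathrm{rel}(\psi_1\mathbf U_{\le x}\psi_2)&=\mathrm{rel}(\psi_1)\,\mathbf U^{\rm near}\,\mathrm{rel}(\psi_2),\\
\mathrm{rel}(\psi_1\mathbf R_{>x}\psi_2)&=\neg\bigl(\neg\mathrm{rel}(\psi_1)\,\mathbf U^{\rm far}\,\neg\mathrm{rel}(\psi_2)\bigr),
\end{aligned}$$
where $\mathrm{rel}$ fixes literals and commutes with the other operators. Its size is $O(|\varphi|)$.

A marking is *$k$-sound* if $L_m-L_n\le k$ whenever $m$ is near $n$. It is *$k$-complete* if $L_m-L_n>k$ whenever $m$ is far from $n$.

**Lemma 1** (cp. Lemma 2.1 of [9])**.** *Let $\varphi$ be upward and let $w'$ be a marking of $w$.*

1. *If $w'$ is $k$-sound and $w'\models\mathrm{rel}(\varphi)$, then $(w,k)\models\varphi$.*
2. *If $w'$ is $k$-complete and $(w,k)\models\varphi$, then $w'\models\mathrm{rel}(\varphi)$.*

*Proof.* We prove both claims for all positions $n$, by induction over $\varphi$. All operators are monotone in their arguments, so only the parameterized ones need attention.

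Suppose $w'$ is $k$-sound. A near witness is reached with cost at most $k$, which settles $\mathbf U_{\le x}$. Every position reached with cost above $k$ is far, so it is among the positions constrained by the translation of $\mathbf R_{>x}$.

Suppose $w'$ is $k$-complete. A witness reached with cost at most $k$ is near, which settles $\mathbf U_{\le x}$. Every far position is reached with cost above $k$, so it is among the positions constrained by $\mathbf R_{>x}$. ∎

To obtain such markings, we tie one mark to records of the level and ask only that the other mark occurs often enough. A position $j$ is a *record low* if $L_j\le L_i$ for all $i\le j$.

**Lemma 2.** *Consider a marking of a cost-trace with costs in $[-W,W]$, and let $B\ge0$.*

1. *If every $u$-free infix costs at most $B$ and only record lows carry $d$, then the marking is $(2B+2W)$-sound.*
2. *If every $d$-free infix costs at least $-B$ and all consecutive $u$-positions $i<j$ satisfy*
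$$L_j>\max_{n\le i}L_n+k+B,\tag{1}$$
*then the marking is $k$-complete.*

*Proof.* 1. Let $m$ be near $n$, with $t$ as in $(*)$. If $t>n$, then $t-1$ is a record low, so $L_{t-1}\le L_n$. In any case $L_t\le L_n+W$. The infix from $t$ to $m$ consists of at most two $u$-free infixes and at most one further step. Hence $L_m\le L_t+2B+W$.

2. Let $m$ be far from $n$, as witnessed by $i<j$. We may take $i$ and $j$ to be consecutive $u$-positions. The infix from $j$ to $m$ is $d$-free, so $L_m\ge L_j-B>L_n+k$. ∎

## 4 Model Checking

A *transition system* $\mathcal S=(S,s_I,E,\ell,\mathrm{cst})$ is a finite directed graph without dead ends, with an initial state $s_I$, a labeling $\ell\colon S\to2^P$, and a cost function $\mathrm{cst}\colon E\to\mathbb Z$ encoded in binary. The labels and costs along an infinite path form its trace. The system satisfies $\varphi$ with respect to $\alpha$ if the traces of all infinite paths from $s_I$ do. The *model checking problem* asks whether such an $\alpha$ exists.

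**Theorem 1.** *Model checking upward formulas over one integer cost function is PSPACE-complete.*

As in [9, 17], we search for a pumpable path in a product with an automaton. Let $\mathfrak A$ be a nondeterministic Büchi automaton for $\neg\mathrm{rel}(\varphi)$ with state set $Q$ and transition function $\delta$. By [14], we can choose $|Q|\le2^{O(|\varphi|)}$, with states of polynomial size and with transitions that can be checked in polynomial space.

The graph $\mathcal S\times\mathfrak A$ has the $N=4|S||Q|$ vertices $(s,q,C)$ with $C\subseteq\{u,d\}$, and such a vertex carries the marks in $C$. There is an edge of cost $\mathrm{cst}(s,s')$ from $(s,q,C)$ to $(s',q',C')$ whenever $(s,s')\in E$ and $q'\in\delta(q,\ell(s)\cup C)$. A vertex is initial if $s$ and $q$ are, and accepting if $q$ is. A path is *fair* if it starts in an initial vertex and visits accepting vertices infinitely often. The fair paths project exactly to the marked paths of $\mathcal S$ that violate $\mathrm{rel}(\varphi)$.

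A vertex is *rising* if it lies on a closed walk that has positive cost, at most $N$ edges, and no $u$-vertex. A path is *pumpable* if it visits a rising vertex between any two consecutive visits to $u$-vertices. A *witness* is a pumpable fair path $\pi_0\pi_1^\omega$ whose loop $\pi_1$ contains a mark or has non-negative cost.

**Lemma 3.** *The following are equivalent.*

- *(a) There is no $k$ with respect to which $\mathcal S$ satisfies $\varphi$.*
- *(b) $\mathcal S$ does not satisfy $\varphi$ with respect to $k_0=(2N+6)W$.*
- *(c) $\mathcal S\times\mathfrak A$ has a witness.*

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* Take a trace of $\mathcal S$ that violates $\varphi$ with respect to $k_0$. Put $d$ on exactly the record lows. Going from left to right, put $u$ on $j$ if there is an $i<j$ such that no position in $[i,j)$ carries $u$ and $L_{j-1}-L_i\ge NW$.

Consider a $u$-free infix from $i$ to $m\ge i+2$. Since $m-1$ did not receive $u$, we have $L_{m-2}-L_i<NW$. So every $u$-free infix costs at most $(N+2)W$. By Lemma 2 the marking is $k_0$-sound, and by Lemma 1 it violates $\mathrm{rel}(\varphi)$. It is therefore the projection of a fair path $\rho$.

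Between any two consecutive $u$-positions, $\rho$ has a subpath without $u$-vertices of cost at least $NW$. A simple path costs less than that, so the decomposition of this subpath contains a positive simple cycle. The vertices of that cycle are rising. Thus $\rho$ is pumpable.

We now choose two positions at which $\rho$ has the same vertex, and repeat the part between them forever.

- If $u$ occurs infinitely often, choose two such $u$-positions with an accepting vertex in between.
- If $u$ occurs finitely often and $d$ infinitely often, choose two such positions after the last $u$, with a $d$ and an accepting vertex in between.
- Otherwise there are finitely many record lows, so the levels are bounded from below. Some accepting vertex is visited infinitely often after the last mark. The levels at these visits cannot decrease forever, so two of the visits enclose a closed walk of non-negative cost.

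In each case we obtain a witness.

*(c) implies (a).* Fix $k$ and a witness $\pi_0\pi_1^\omega$. Let $\lambda=|\pi_0\pi_1|+N$ and $B=4\lambda W$. Cutting the witness at its $u$-positions yields an initial piece, *blocks* between consecutive $u$-positions, and an infinite *tail* if $\pi_1$ contains no $u$. If there is no $u$ at all, the whole path is the tail. Each finite piece has at most $|\pi_0\pi_1|$ edges.

Process the blocks from left to right. In each block, pick a rising vertex and insert copies of its positive closed walk until the endpoints of the block satisfy (1). This creates no new $u$-positions. The resulting path is fair, and all its blocks have positive cost.

We claim that its $d$-free infixes cost at least $-B$. An infix of a finite piece consists of complete copies of the inserted walk and at most $2\lambda$ other edges. A $d$-free infix of the tail consists of complete copies of $\pi_1$ and at most $2\lambda$ other edges. If it contains such a copy, then $\pi_1$ has no mark and so has non-negative cost. Hence a $d$-free infix of a single piece costs at least $-2\lambda W$. An arbitrary $d$-free infix consists of complete blocks and at most two infixes of single pieces, which proves the claim.

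By Lemma 2, the marking of the pumped path is $k$-complete. It violates $\mathrm{rel}(\varphi)$, so by Lemma 1 the underlying path of $\mathcal S$ violates $\varphi$ with respect to $k$. ∎

*Proof of Theorem 1.* LTL formulas are upward, so hardness follows from [13]. For membership, it suffices by Lemma 3 and Savitch's theorem to find a witness in nondeterministic polynomial space.

First we bound the length of a loop $\pi_1$ without marks. Rotate it to start in an accepting vertex $v$, extending $\pi_0$ accordingly, and decompose it into simple cycles. If none is positive, then all have cost zero, and one through $v$ can replace $\pi_1$. Otherwise, go from $v$ to a positive one, traverse it $2NW$ times, and return to $v$, using simple paths made of edges of $\pi_1$. Either way we obtain an unmarked loop through $v$ with non-negative cost and at most $4N^2W$ edges. The path is still a witness. If instead $\pi_1$ contains a $u$-vertex, we rotate it to start in one.

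The algorithm guesses $\pi_0$ and $\pi_1$ one vertex at a time, up to and including the return to the first vertex of $\pi_1$, which it stores. It records whether $\pi_1$ has visited an accepting vertex and which marks it has seen. If $\pi_1$ contains $u$, it insists that $\pi_1$ starts with $u$. Pumpability is then checked with one bit, which says whether a rising vertex has been certified since the last $u$. To certify one, the algorithm guesses a closed walk of at most $N$ edges and adds up its costs. For an unmarked loop it also keeps the length, up to $4N^2W$, and the cost. All these numbers have polynomially many bits. ∎

Lemma 3 also bounds the valuation.

**Corollary 1.** *If $\mathcal S$ satisfies an upward formula $\varphi$ with respect to some valuation, then it does so with respect to one bounded by $2^{O(|\varphi|)}\cdot|S|\cdot W$.*

## 5 Infinite Games

An *arena* $\mathcal A=(V,V_0,V_1,v_I,E,\ell,\mathrm{cst})$ is a transition system whose vertices are divided between Player 0 (she) and Player 1 (he). A *play* is an infinite path from $v_I$. A *strategy* for Player $i$ picks a successor for every finite path that ends in $V_i$. Player 0 *wins* the game $(\mathcal A,\varphi)$ with respect to $\alpha$ if she has a strategy such that the traces of all plays consistent with it satisfy $\varphi$ with respect to $\alpha$. To *solve* the game is to decide whether she wins with respect to some $\alpha$.

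**Theorem 2.** *Solving games with upward winning conditions over one integer cost function is 2EXPTIME-complete. If Player 0 wins, then a valuation and a winning strategy that uses finite memory and one unbounded counter can be computed in doubly-exponential time.*

Finite memory alone does not suffice.

**Example 2.** Take vertices $v_0,v_1,v_2$ with self-loops of cost $1$, $-1$ and $0$, respectively, and edges $(v_0,v_1)$ and $(v_1,v_2)$ of cost $0$. Player 1 owns the initial vertex $v_0$, and Player 0 owns the others. Label $v_1$ by $q$ and $v_2$ by $p$, and let $\varphi=\mathbf G\neg q\vee\mathbf F_{\le x}p$.

Player 0 wins with respect to $0$ by taking her loop as often as Player 1 took his. A strategy with $M$ memory states either stays in $v_1$ forever or leaves after fewer than $M$ loops. So it loses with respect to $k$ if Player 1 loops $M+k$ times.

We therefore pass to an abstract game in which Player 0 places $u$ and Player 1 places $d$. She must not let the level rise forever without saying $u$. He must not let it fall forever without saying $d$. In Example 2, she can then loop in $v_1$ until he says $d$, which takes no counting.

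### 5.1 Marked Arenas

A *marked arena* is an arena, without labels or initial vertex, in which every vertex $v$ has a color $\Omega(v)\in\{0,\dots,K-1\}$ and may carry $u$ and $d$. A finite path is *$u$-free* if no vertex on it carries $u$, except possibly the last, and likewise for $d$. Every closed walk has a winner:

1. If its cost is positive and it contains no $u$, Player 1 wins it.
2. If its cost is negative and it contains no $d$, Player 0 wins it.
3. Otherwise, Player 0 wins it if its largest color is even, and Player 1 wins it if that color is odd.

**Definition 2.** A *certificate* for Player $i$ on a set $X$ of vertices is a finite directed graph whose nodes are copies of vertices in $X$, with at least one copy of each, and whose edges are copies of edges of the arena. Copies inherit costs, colors and marks. We require the following.

- Every copy of a vertex of Player $i$ has exactly one successor.
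- The successors of a copy of an opponent's vertex $v$ consist of exactly one copy of each successor of $v$.
- Player $i$ wins every closed walk.

The *drift* of a certificate for Player 0 is the least $B\ge0$ such that all $u$-free paths cost at most $B$. For Player 1, it is the least $B\ge0$ such that all $d$-free paths cost at least $-B$.

These definitions are invariant under simultaneously exchanging the players, the two marks, the two parities and the signs of the costs. We call this *duality*. As usual, an infinite path satisfies the *parity condition* if the largest color it sees infinitely often is even.

**Lemma 4.** *In a certificate for Player 0, an infinite path that violates the parity condition sees $d$ finitely often, and its levels are unbounded from below. In a certificate for Player 1, an infinite path that satisfies the parity condition sees $u$ finitely often, and its levels are unbounded from above.*

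*Proof.* By duality it suffices to prove the first claim. Pick a node of the largest recurring color that is visited infinitely often. Its visits cut a suffix of the path into closed walks whose largest color is odd. Player 0 wins each of them, which is possible only by the second rule. So each has cost at most $-1$ and contains no $d$. ∎

We need one result on mean-payoff games.

**Proposition 1** ([7, 18])**.** *For an arena with integer weights, one can compute a partition $(M_0,M_1)$ of the vertices and positional strategies $\sigma_0,\sigma_1$ such that:*

- *plays that start in $M_i$ and are consistent with $\sigma_i$ stay in $M_i$;*
- *all cycles in $M_0$ consistent with $\sigma_0$ have non-positive weight;*
- *all cycles in $M_1$ consistent with $\sigma_1$ have positive weight.*

*The running time is polynomial in the number of vertices and the largest absolute weight.*

We also use attractors. The set $\mathrm{Attr}_i(Z)$ consists of the vertices from which Player $i$ can force a visit to $Z$. A positional *attractor strategy* does so without allowing a cycle in $\mathrm{Attr}_i(Z)\setminus Z$. The complement of the attractor induces a subarena that Player $i$ cannot leave. Hence a certificate for Player $1-i$ in that subarena is also one in the whole arena.

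The next lemma is the core of the proof. Its recursion follows Zielonka [15]. Case 2 adapts the good-for-energy strategies of Chatterjee and Doyen [5], together with their way of encoding colors in weights.

**Lemma 5.** *For a marked arena with $N$ vertices and $K$ colors, one can compute in time $(2N)^{O(K)}W^{O(1)}$ a partition $(X_0,X_1)$ of the vertices and, for each $i$, a certificate for Player $i$ on $X_i$ of drift at most $2^{K+4}NW$.*

*Proof.* The *rank* of a marked arena is the number of different colors plus the number of different marks that occur in it. It is at most $K+2$. Let $\beta_r=2^{r+2}-4$, so that $\beta_r=2\beta_{r-1}+4$. For arenas of rank at most $r$, we construct certificates of drift at most $\beta_r|X_i|W$. We use induction on $r$ and, for fixed $r$, on the number $N$ of vertices. The empty arena is trivial. For a non-empty arena with vertex set $V$, we prove the following below.

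*Claim.* Some Player $i$ has a certificate on a non-empty set $X$ with drift at most $(\beta_r-1)|X|W$.

Given the claim, let $A=\mathrm{Attr}_i(X)$. Apply the induction hypothesis to $V\setminus A$ to obtain $(Y_0,Y_1)$ with certificates. Put $X_{1-i}=Y_{1-i}$, whose certificate remains valid, and put $X_i=A\cup Y_i$.

For Player $i$, take the disjoint union of the certificates on $X$ and $Y_i$, and add one copy of each vertex of $A\setminus X$. On these new copies, Player $i$ follows the attractor strategy. Add all missing edges of the opponent. Every new edge leads to a vertex of $A$, and we direct it to a fixed copy of that vertex. A path can only proceed from the copies of $Y_i$, through the acyclic part $A\setminus X$, to the copies of $X$. So there are no new closed walks, and the drift is at most
$$\beta_r|Y_i|W+(|A\setminus X|+1)W+(\beta_r-1)|X|W\le\beta_r|X_i|W.$$

*Proof of the claim.* By duality, assume that the largest color is even. Let $T$ be the set of vertices of that color, and let $U$ be the set of $u$-vertices.

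For $Z=T$, and also for $Z=U$ if $U\ne\emptyset$, the subarena $V\setminus\mathrm{Attr}_0(Z)$ has rank at most $r-1$. Apply the induction hypothesis to it. If Player 1 receives a non-empty set, then his certificate proves the claim. So assume that Player 0 has a certificate on the whole subarena, of drift at most $\beta_{r-1}NW$.

Extend this certificate to a graph $H_Z$ by adding one copy of each vertex of $\mathrm{Attr}_0(Z)$, with attractor edges and the missing edges of Player 1 as above. The copies of vertices in $Z$ are called *exits* and get no outgoing edges yet. For each $v\in V$, fix one copy in $H_Z$ as its *entry*. Player 0 wins all closed walks of $H_Z$, since they lie in the certificate. A path in $H_Z$, even when extended by one edge out of an exit, has at most $N$ edges outside the certificate. If it is $u$-free, it therefore costs at most
$$D=(\beta_{r-1}+1)NW.$$
When we connect an exit below, we use one arbitrary successor if it belongs to Player 0, and all successors otherwise.

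*Case 1: $U\neq\emptyset$.* Take the disjoint union of $H_T$ and $H_U$. Connect the exits of each graph to the entries of their successors in the other graph. A closed walk either stays in one of the two graphs or passes through exits of both. In the latter case it contains $u$ and its largest color is even, so Player 0 wins it. A $u$-free path cannot leave $H_U$, so it costs at most $2D$. We have a certificate for Player 0 on $V$ of drift at most $2D\le(\beta_r-1)NW$.

*Case 2: $U=\emptyset$.* Let $b=N+1$, and apply Proposition 1 to the weights
$$\mathrm{cst}'(v,v')=b^K\,\mathrm{cst}(v,v')-(-b)^{\Omega(v)}.$$
On a simple cycle, the sum of the terms $(-b)^{\Omega(v)}$ has absolute value below $b^K$. This sum is positive if the largest color on the cycle is even, and negative if it is odd. Hence the new weight of a simple cycle is negative if its cost is negative, or if its cost is zero and its largest color is even. In all other cases the new weight is positive. Decomposing closed walks into simple cycles gives two facts.

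- Every closed walk in $M_1$ consistent with $\sigma_1$ has positive cost, or has cost zero and an odd largest color.
- Every closed walk in $M_0$ consistent with $\sigma_0$ has negative cost, or has cost zero and an even largest color.

Since $U=\emptyset$, Player 1 wins all closed walks of the first kind. So if $M_1\ne\emptyset$, then $\sigma_1$ gives him a certificate on $M_1$ of drift at most $|M_1|W$, and we are done. Assume now that $M_0=V$. Then every path consistent with $\sigma_0$ costs at most $NW$.

Player 0 will alternate between saving $D$ units with $\sigma_0$ and spending them in $H_T$. The *saving part* has a node $(v,0)$ for each $v\in V$, and all nodes $(v,s)$ reachable from these by the following edges. For every edge $(v,v')$ consistent with $\sigma_0$, let $s'=s+\mathrm{cst}(v,v')$. If $s'>-D$, then $(v,s)$ has an edge to $(v',s')$. Otherwise it has an edge to the entry of $v'$ in $H_T$. All nodes satisfy $-D<s\le NW$. Finally, connect the exits of $H_T$ to the nodes $(v',0)$ of their successors $v'$.

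A closed walk inside the saving part has cost zero and is consistent with $\sigma_0$. So its largest color is even, and Player 0 wins it. She also wins the closed walks inside $H_T$.

For the remaining walks, split a path into maximal *stretches*, according to the part in which its edges start. A stretch in $H_T$ costs at most $D$. A saving stretch costs at most $NW$, and at most $-D$ if it lies between two stretches in $H_T$. Thus a closed walk that visits both parts has non-positive cost. It also passes through an exit, so its largest color is even, and Player 0 wins it. By the same estimates, every path costs at most $D+2NW\le(\beta_r-1)NW$. This proves the claim.

*Running time.* An arena of rank $r$ needs at most $N$ applications of the claim. Each makes at most two recursive calls of smaller rank and solves at most one mean-payoff game, with weights bounded by $2(N+1)^KW$. So there are $(2N)^{O(K)}$ calls. From one rank to the next, the largest number of copies of a vertex at most doubles or grows by at most $D+NW$. It is therefore $2^{O(K)}NW$ throughout, and the stated time bound follows. ∎

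### 5.2 From Games to Marked Arenas

Let $\varphi$ be upward. By [14, 10], one can construct in doubly-exponential time a deterministic parity automaton for $\mathrm{rel}(\varphi)$ with $2^{2^{O(|\varphi|)}}$ states and $K=2^{O(|\varphi|)}$ colors. Let $Q$ be its state set, $q_I$ its initial state and $\delta$ its transition function. The marked arena $\mathcal A'$ simulates one move of $\mathcal A$ by three moves. For $v\in V$ and $q\in Q$:

1. At $(v,q)$, Player 1 moves to $(v,q,C)$ with $C\subseteq\{d\}$.
2. At $(v,q,C)$, Player 0 moves to $[v,q,C']$ with $C'=C$ or $C'=C\cup\{u\}$.
3. At $[v,q,C']$, the owner of $v$ picks an edge $(v,v')$ and moves to $(v',\delta(q,\ell(v)\cup C'))$.

The third move costs $\mathrm{cst}(v,v')$ and the others cost zero. Every vertex has the color of its automaton state. The vertex $[v,q,C']$ carries the marks in $C'$, and the other vertices carry none. There are $N=7|V||Q|$ vertices.

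Infinite paths from $(v_I,q_I)$ correspond to plays of $\mathcal A$ with a marking. Such a path satisfies the parity condition exactly if the marked trace satisfies $\mathrm{rel}(\varphi)$. A $u$-free or $d$-free infix of the trace corresponds to a $u$-free or $d$-free subpath of the same cost.

**Lemma 6.** *Suppose Player $i$ has a certificate of drift $B$ on a set that contains $(v_I,q_I)$.*

1. *If $i=0$, then Player 0 wins $(\mathcal A,\varphi)$ with respect to $2B+2W$.*
2. *If $i=1$, then for every $k$, Player 1 has a strategy in $\mathcal A$ such that all consistent plays violate $\varphi$ with respect to $k$.*

*Proof.* Player $i$ follows a path through the certificate, starting in a copy of $(v_I,q_I)$. The certificate dictates this player's moves and marks. The opponent's moves in $\mathcal A$ are copied into the path. The opponent places no marks in $\mathcal A$, so Player $i$ chooses them on the opponent's behalf, as follows.

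1. Player 0 places $d$ on exactly the record lows. Suppose the resulting path violates the parity condition. By Lemma 4, it sees $d$ finitely often and its levels are unbounded from below. But then there are infinitely many record lows, a contradiction. So the marked trace satisfies $\mathrm{rel}(\varphi)$. The marking is $(2B+2W)$-sound by Lemma 2, and Lemma 1 gives the result.

2. Player 1 places $u$ on position $0$. After that, he places $u$ on a position exactly if this position and the latest $u$-position satisfy (1). Suppose the resulting path satisfies the parity condition. By Lemma 4, it has a last $u$ and its levels are unbounded from above. But then another $u$ is placed, a contradiction. So the marked trace violates $\mathrm{rel}(\varphi)$. The marking is $k$-complete by Lemma 2, and Lemma 1 gives the result. ∎

*Proof of Theorem 2.* Hardness is inherited from LTL games [11].

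For membership, apply Lemma 5 to $\mathcal A'$. By Lemma 6, Player 0 wins with respect to some valuation if and only if $(v_I,q_I)\in X_0$. The running time $(2N)^{O(K)}W^{O(1)}$ is doubly exponential, because $N$ is doubly exponential and $K$ and $W$ are at most exponential in the size of the input.

The strategy from Lemma 6 stores a node of the certificate and the number $L_n-\min_{i\le n}L_i$. On an edge of cost $c$, this counter changes from $z$ to $\max(0,z+c)$. It is zero exactly at the record lows. ∎

The bound on the drift translates into a bound on the valuation.

**Corollary 2.** *If Player 0 wins a game $(\mathcal A,\varphi)$ with upward $\varphi$ with respect to some valuation, then she wins with respect to one bounded by $2^{2^{O(|\varphi|)}}\cdot|V|\cdot W$.*

The partition in Lemma 5 can be computed without building the certificates. For a fixed upward formula, solving games therefore takes polynomial time with an oracle for mean-payoff games. Conversely, Player 0 wins $(\mathcal A,\mathbf G_{>x}\mathtt{ff})$ with respect to some valuation exactly if $v_I\in M_0$. So this formula already makes the problem as hard as mean-payoff games.

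## 6 Downward Operators

With non-negative costs, downward operators become LTL-definable once their variables are set to zero. With integer costs, they still compare levels exactly. Combined with one upward operator, this is too strong.

**Theorem 3.** *Model checking well-formed formulas over one integer cost function is undecidable, even if the only parameterized operators are $\mathbf F_{\le x}$ and $\mathbf R_{\le y}$.*

*Proof.* Consider a nondeterministic finite automaton with initial state $q_0$, a total transition relation, and integer weights $\mathrm{wt}$ on its transitions. Call an infinite word *safe* if there is a $c$ such that all runs from $q_0$ on its finite prefixes have weight at least $-c$. It is undecidable whether a safe word exists. This is the unknown initial credit problem for blind energy games, shown undecidable by Degorre et al. [6].

We build a transition system that works in rounds $t=0,1,\dots$. In round $t$, it stores the bit $b=t\bmod2$ and the non-empty set $R_t$ of states reachable on the letters chosen so far. It chooses a letter $a_t$ and then does the following for each $q\in R_t$, in a fixed order.

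1. It passes through two unlabeled states with self-loops of cost $1$ and $-1$, which lets it reach any level.
2. It visits a state labeled $\mathit{get}$ and $\mathit{get}_{q,b}$. Let $\lambda_t(q)$ be the level there.
3. For each transition $(q,a_t,q')$ in turn, it visits a state labeled $\mathit{put}_{q',1-b}$ at level $\lambda_t(q)+\mathrm{wt}(q,a_t,q')$. This needs only edges of fixed cost.

Let $\varphi$ be the negation of
$$\theta=\mathbf{GF}\,\mathit{get}\ \wedge\ \mathbf G_{\le x}\neg\mathit{get}\ \wedge\ \bigwedge_{q,b}\mathbf G\bigl(\mathit{put}_{q,b}\to(\neg\mathit{get}_{q,b})\,\mathbf U_{\le y}\,\mathit{get}_{q,b}\bigr).$$
Then $\varphi$ has the required form. After a $\mathit{put}_{q',1-b}$ in round $t$, the next $\mathit{get}_{q',1-b}$ lies in round $t+1$. Hence a path satisfies $\theta$ with respect to $\alpha$ exactly if it completes all rounds and
$$\lambda_t(q)>\alpha(x)\quad\text{and}\quad\lambda_{t+1}(q')\le\lambda_t(q)+\mathrm{wt}(q,a_t,q')+\alpha(y)\tag{2}$$
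hold for all $t$, all $q\in R_t$ and all transitions $(q,a_t,q')$.

Suppose $a_0a_1\cdots$ is safe with constant $c$. Let $\mu_t(q)$ be the least weight of a run on $a_0\cdots a_{t-1}$ from $q_0$ to $q$. For any $\alpha$, the levels $\lambda_t(q)=\alpha(x)+1+c+\mu_t(q)$ satisfy (2). So the system satisfies $\varphi$ with respect to no valuation.

Conversely, suppose it satisfies $\varphi$ with respect to no valuation. Then some path satisfies (2) with $\alpha(x)=\alpha(y)=0$. Summing along a run on $a_0\cdots a_{t-1}$ from $q_0$ to $q$ shows that its weight is at least $\lambda_t(q)-\lambda_0(q_0)>-\lambda_0(q_0)$. So the word chosen by this path is safe. ∎

## 7 Multiple Cost Functions

Following [17], we now let a system have several cost functions, and we write $\mathbf F_{\le_ix}$ for the operator that refers to the $i$-th one. With integer costs, this is undecidable even without nesting parameterized operators.

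**Theorem 4.** *Model checking the fixed upward formula $\varphi=\mathbf{FG}\neg h\vee\bigvee_{i=1}^{14}\mathbf F_{\le_ix}\,t_i$ over fourteen integer cost functions is undecidable.*

*Proof.* We reduce from the halting problem for deterministic two-counter machines started with empty counters. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. We assume that the machine makes at least one step and empties its counters before halting. As in [6], the simulation is restarted infinitely often, so that bounded cheating eventually becomes useless.

*Registers and tests.* We describe the system through integer registers $A,T_0,T_1,T_2$, initially zero, to which its edges add constants. The registers are not part of the state. Let $f_1,\dots,f_{14}$ be the linear forms
$$\pm A,\qquad\pm(A-T_j)\ \ (j=0,1,2),\qquad\pm(T_j-T_0)\ \ (j=1,2),\qquad T_j-2T_0\ \ (j=1,2).$$
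The $i$-th cost of an edge is the change it makes to $f_i$. To *test* $f_i$ is to visit a state labeled $t_i$. The one exception to the rule for costs is a self-loop on the initial state, which leaves the registers unchanged and costs $1$ in every coordinate. The edge that leaves this state sets all $T_j$ to $1$.

A path that takes the initial loop $e$ times violates $\varphi$ with respect to $k$ exactly if it visits $h$ infinitely often and $e+f_i>k$ holds at every test of $f_i$, for all $i$. Call a path *admissible* if it visits $h$ infinitely often and, for some $D\ge0$, all tested values are at least $-D$. Since $e$ is arbitrary, the system satisfies $\varphi$ with respect to no valuation exactly if it has an admissible path.

*The simulation.* To *multiply $T_j$ by $m\in\{2,4,8\}$*, the system does the following.

1. It increments $A$ any number of times and tests $\pm(A-T_j)$.
2. At least once, it decrements $A$ and adds $m-1$ to $T_j$. Then it tests $\pm A$.

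On an admissible path, the number of repetitions in the second item differs from the old value of $T_j$ by at most $2D$. So the new value $T_j'$ satisfies
$$T_j'\ge T_j+1\quad\text{and}\quad|T_j'-mT_j|\le14D.\tag{3}$$

Counter $j\in\{1,2\}$ is represented by $\xi_j=\log_2(T_j/T_0)$. At a branching on counter $j$, the system either takes the zero branch and tests $\pm(T_j-T_0)$, or takes the non-zero branch and tests $T_j-2T_0$. In every step it then multiplies $T_0$ by $4$. It multiplies each of $T_1,T_2$ by $8$, $4$ or $2$, according to whether the corresponding counter is incremented, unchanged or decremented. At the halting instruction, it performs the zero tests for both counters, visits $h$, and returns to the first instruction.

*Correctness.* If the machine halts, then correct branches and exact multiplications give an admissible path with $D=0$.

Conversely, take an admissible path. By (3), every $T_j$ tends to infinity, and once it exceeds $28D$ it grows by a factor of at least $3/2$ per step. The relative errors $|T_j'/(mT_j)-1|\le7D/T_j$ are therefore summable. So each step changes $\xi_j$ by the intended amount up to an error, and these errors are absolutely summable.

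Choose a visit to $h$ so late that the following hold from the zero tests preceding it onwards, for $j=1,2$.

- The absolute values of the remaining errors in $\xi_j$ sum to less than $1/4$.
- At every zero test of counter $j$, we have $|\xi_j|<1/4$.
- At every non-zero test of counter $j$, we have $\xi_j>3/4$.

The next simulation starts with $|\xi_j|<1/4$. As long as it has taken the correct branches, $\xi_j$ differs from the true counter value by less than $1/2$. So it can take a zero branch only if the counter is zero, and a non-zero branch only if the counter is positive. By induction, it follows the run of the machine. It reaches $h$ again, so the machine halts. ∎

## 8 Conclusion

For upward formulas over one cost function, negative costs leave the complexity of cPLTL unchanged: model checking is PSPACE-complete and solving games is 2EXPTIME-complete. The sufficient valuations remain linear in the number of states and in the largest absolute cost. Winning strategies may need infinite memory, but one counter is enough. Adding the operator $\mathbf R_{\le y}$, or using fourteen integer cost functions, makes model checking undecidable.

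Several questions remain open for integer costs. Our marks only approximate bounds, so they do not compute optimal valuations or decide satisfaction for a given one. Theorem 3 uses a parameterized release together with an upward operator. It does not cover purely downward formulas, or formulas whose only parameterized operators are $\mathbf F_{\le x}$ and $\mathbf G_{\le y}$. Finally, we do not know how many integer cost functions undecidability requires, or whether Theorems 1 and 2 extend to one integer cost function combined with several non-negative ones.
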